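# Asymptotically Minimax Two-phase Designs with Many Independent First-phase Covariates

Claude

*Autonomous unpublished manuscript*

## Abstract

In a two-phase study, expensive variables are measured on $m$ of the $n$ members of a cohort. Sampling rules are usually optimized against the semiparametric efficiency bound, which may be out of reach when the inexpensive covariates are numerous. This paper determines what can be reached. We assume that the $p$ covariates are independent and sub-Gaussian with known law, and that $\log\log m\ll\log(n/m)=O(\sqrt m)$. The linear projections of the outcomes on the covariates range over ellipsoids, and the regression functions need not be linear. For finitely many means we obtain the exact first-order minimax risk and maximin improvement over all sequential designs and all estimators. In the scalar isotropic case, a fraction $D$ of the explained variance remains, where $p(D-1-\log D)/2=m\log(n/m)$. The efficiency bound is then attainable if and only if $p=o\{m\log(n/m)\}$, whereas a rule fitted to a small pilot gives no minimax gain once $p/m\to\infty$. The existence proof for the optimal design uses the spread theorem from combinatorics and gives no fast algorithm. For normal covariates, a linear-time design attains the same dimension threshold.

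## 1 Introduction

Biobanks and health records supply inexpensive variables for very large cohorts, while assays and chart reviews are affordable for only a small subsample. The precision of such a two-phase study depends on how the subsample is chosen.

The usual approach includes subjects independently, with probabilities given by a sampling rule. Optimal rules for scalar parameters are derived by Gilbert et al. (2014) and Tao et al. (2020). Wang, Wang and Miao (2023) treat a general parameter without a parametric model. They require a design to improve on a benchmark for every component, find the rule that maximizes the smallest relative improvement in the efficiency bound, and estimate it from a pilot. Efficiency bounds for sequential experiments are studied by Armstrong (2022) and Li and Simchi-Levi (2026).

Two difficulties arise when the first-phase variables are numerous. First, the efficiency bound subtracts all the variance that these variables explain, although the regression may be impossible to learn (Robins and Ritov, 1997). Second, a design can choose subjects jointly so that their covariates cancel. This is the idea of balanced and rejective sampling (Deville and Tillé, 2004; Fuller, 2009; Hasler et al., 2026). Related work on experiments includes rerandomization (Morgan and Rubin, 2012; Wang and Li, 2022), the Gram–Schmidt walk (Harshaw et al., 2024), and the design-agnostic rates of Cytrynbaum (2026). To our knowledge, none of these works identifies the best possible risk when covariates outnumber sampled subjects.

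This paper solves that problem for means, under the assumptions in the abstract. The contributions are as follows.

- For an arbitrary first-phase distribution, we characterize the joint laws that a selected sample can approximately have, up to a factor $\log m$ in the cohort size.
- For independent covariates, we obtain one design that is asymptotically no worse than simple random sampling for every square-integrable mean. It removes a prescribed share of the variance explained by each covariate, subject to an entropy budget of $m\log(n/m)$.
- We prove that no sequential design and no estimator does better over ellipsoids. This gives high-dimensional versions of Neyman allocation and of the maximin design.
- For normal covariates, we give a linear-time design with an explicit risk and the optimal dimension threshold.

All proofs are in the Supplementary Materials.

## 2 Two-phase designs and the limits of sampling rules

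Let $(V_i,Y_i)$, $i=1,\dots,n$, be independent copies of $(V,Y)$. The first-phase variable $V$ contains a stratum label $W$ and covariates $Z\in\mathbb R^p$, and may contain anything else. The second-phase variable is $Y\in\mathbb R^d$, and the parameter is $\theta=E[Y]$. A *design* sees all the $V_i$ and measures $Y$ on at most $m$ subjects. Each choice may depend on earlier measurements and on external randomization. Write
$$N=n/m,\qquad L=m\log N .$$
When $N\to\infty$, $L$ is asymptotic to $\log\binom nm$.

**Condition 1.** The law of $V$ is known. The label $W$ takes finitely many values $g$, with fixed probabilities $\pi_g>0$. Given $W$, the coordinates of $Z$ are independent, with mean zero, variance one and uniformly bounded sub-Gaussian norms.

**Condition 2.** $m\to\infty$, $\log N/\log\log m\to\infty$ and $\log N=O(\sqrt m)$.

The dimension $p$ may depend on $m$ in any way, and $d$ is fixed. Condition 2 holds, for example, if $n\asymp m^{1+\gamma}$ with $\gamma>0$.

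Within stratum $g$, write the least squares decomposition
$$Y_j=\mu_{jg}+\beta_{jg}^{\mathsf T}Z+e_j,\qquad \mu_{jg}=E[Y_j\mid W=g],\quad \beta_{jg}=E[ZY_j\mid W=g].$$
Given fixed $\sigma_{jg}>0$ and arbitrary $a_{jgk}\in(0,1]$, let $\mathcal P$ consist of all laws of $Y$ given $V$ such that
$$|\mu_{jg}|\le1,\qquad \sum_k\beta_{jgk}^2/a_{jgk}\le1,\qquad E[e_j^2\mid W=g]\le\sigma_{jg}^2 .$$
No linearity is assumed, since $E[e_j\mid V]$ need not vanish. We drop the indices $j$ and $g$ when they take one value.

Suppose stratum $g$ receives a share $f_g$ of the budget. The largest semiparametric efficiency bound over $\mathcal P$, on the scale of $m$ times the variance, is
$$\sum_g\pi_g^2\sigma_{jg}^2/f_g+o(1).\tag{1}$$
This follows from Lemma 1 of Wang, Wang and Miao (2023). The variance explained by $Z$ does not appear in (1).

Call a design *rule-based* if it measures a random pilot of size $o(m)$ and then includes the other subjects independently with probabilities $\rho(V_i)$. The function $\rho$ may depend on the pilot data in any way, subject to $E[\rho(V)]\le m/n$.

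**Proposition 1.** *Assume Conditions 1 and 2, with one stratum, $d=1$, and $a_k=a$ for all $k$, where $a$ is fixed. If $p/m\to\infty$, every rule-based design and every estimator satisfy*
$$\sup_{\mathcal P}mE(\hat\theta-\theta)^2\ge\sigma^2+a-o(1).$$

The right side is the worst-case risk of the unadjusted mean of a simple random sample. In this regime, neither the rule nor the estimator extracts any minimax gain from the first phase.

## 3 Optimal designs with many covariates

### 3.1 Attainable laws of the selected sample

We describe a design by the joint law of the selected first-phase values, listed in random order. Let $P$ be any Borel law on a Euclidean space. For a symmetric density $q$ with respect to $P^m$, let $q_r$ be the marginal density of $r$ coordinates.

**Theorem 1.** *Let $m\ge2$, and select $m$ of $n$ independent draws from $P$.*

*(a) Under any design, the selected sample has a density satisfying $q_r\le(en/m)^r$ for all $r\le m$.*

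*(b) For each $\delta\in(0,1)$ there is a constant $C_\delta$ with the following property. If $q$ is symmetric, $q_r\le H^r$ for all $r\le m$, and $n\ge C_\delta Hm\log m$, then some design selects a sample whose density is at most $q+\delta$.*

For $r=1$, part (a) essentially says that a sampling probability cannot exceed one. Part (b) shows that the analogous restrictions for larger $r$ are nearly the only ones. We derive it from the spread theorem of Frankston et al. (2021), which builds on Alweiss et al. (2021), and the marriage argument of Strassen (1965). It allows us to choose a convenient law for the sample first and obtain the design afterwards.

For $D\in(0,1]$, define
$$I(D)=\tfrac12(D-1-\log D).$$
This is the Kullback–Leibler divergence of $\mathcal N(0,D)$ from $\mathcal N(0,1)$. It is convex and decreasing.

**Theorem 2.** *Assume Conditions 1 and 2 with one stratum. Let $D_1,\dots,D_p\in(0,1]$ satisfy $\sum_kI(D_k)\le\{1+o(1)\}L$. There is a design that uses only $Z_1,\dots,Z_n$ and has the following property. For every square-integrable $\psi=\psi(V,Y)$, the mean $\bar\psi$ over the $m$ selected subjects satisfies*
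$$mE(\bar\psi-E\psi)^2\le\{1+o(1)\}\operatorname{Var}\psi-\sum_k(1-D_k)\operatorname{Cov}^2(\psi,Z_k)\tag{2}$$
*and $m(E\bar\psi-E\psi)^2=o(1)\operatorname{Var}\psi$. The $o(1)$ terms depend neither on $\psi$ nor on the law of $Y$ given $V$.*

The design needs no pilot, and (2) protects all means at once, including those chosen after sampling.

The entropy budget has a simple heuristic explanation. In a random sample, the squared standardized imbalance is roughly $\chi^2_p$, and $P(\chi_p^2\le pD)\approx e^{-pI(D)}$. This is the acceptance probability of rerandomization (Morgan and Rubin, 2012), and about $e^L$ samples are available. The proof has to handle the overlap among these samples and show that so selective a design does not harm nonlinear functions.

### 3.2 Minimax design for a scalar parameter

Let $d=1$. For $x>0$, let $\Delta_g(x)$ be the unique root $\Delta$ of
$$\sum_kI\big(\min\{1,\Delta/a_{gk}\}\big)=x .$$

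**Theorem 3.** *Under Conditions 1 and 2, with the infimum taken over all designs and estimators,*
$$\inf\sup_{\mathcal P}mE(\hat\theta-\theta)^2=\min_{f_g>0,\ \sum_g f_g=1}\ \sum_g\frac{\pi_g^2}{f_g}\big\{\sigma_g^2+\Delta_g(f_gL)\big\}+o(1).\tag{3}$$
*This risk converges to the optimized efficiency bound $(\sum_g\pi_g\sigma_g)^2$ if and only if*
$$\#\{k:a_{gk}>\epsilon\}=o(L)\quad\text{for every }g\text{ and every }\epsilon>0.\tag{4}$$

Let $D^*(x)$ solve $I(D)=x$. With one stratum and $a_k\equiv a$, the minimax risk is $\sigma^2+aD^*(L/p)+o(1)$. Thus, when $m\ll p\ll m\log(n/m)$, the optimal design removes all the explained variance, and a rule-based design removes none of it.

The optimal allocation also changes. If $a_{gk}=a_g$ for all $k$, differentiating (3) gives
$$f_g\propto\pi_g\Big\{\sigma_g^2+a_g\frac{D_g\log(1/D_g)}{1-D_g}\Big\}^{1/2},\qquad D_g=D^*(f_gL/p).$$
As $p/L$ grows, this moves from Neyman allocation based on residual variances to Neyman allocation based on total variances.

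### 3.3 Maximin design for several parameters

Call $(f,D)$ *feasible* if $f_g>0$, $\sum_gf_g\le1$, $D_{gk}\in(0,1]$, and $\sum_kI(D_{gk})\le f_gL$ for each $g$. Put
$$v_j(f,D)=\sum_g\frac{\pi_g^2}{f_g}\Big(\sigma_{jg}^2+\max_ka_{jgk}D_{gk}\Big).$$
Let $b_1,\dots,b_d$ be benchmark risks, bounded away from zero and infinity.

**Theorem 4.** *Under Conditions 1 and 2, with the first infimum taken over all designs and estimators,*
$$\inf\sup_{\mathcal P}\max_j\frac{mE(\hat\theta_j-\theta_j)^2}{b_j}=v^*+o(1),\qquad v^*=\inf_{(f,D)\ \mathrm{feasible}}\max_j\frac{v_j(f,D)}{b_j}.$$
*The value is attained asymptotically by applying Theorem 2 within strata and using the stratified sample mean.*

The maximin relative improvement over the benchmark is therefore $1-v^*+o(1)$. The problem defining $v^*$ is convex in the variables $1/f_g$ and $D_{gk}/f_g$. When (4) holds for every component, it reduces to the maximin problem of Wang, Wang and Miao (2023) for the bounds (1). Otherwise the components compete for entropy as well as for subjects.

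## 4 Computation of a balanced design

We do not know how to compute the design of Theorem 2 quickly. For normal covariates there is a simple alternative. Split the cohort into $m$ batches of size $\lfloor N\rfloor$, and give each subject the direction $u=Z/|Z|$. Take the first subject of the first batch. From batch $i\ge2$, take the subject who minimizes $u^{\mathsf T}(u_1+\dots+u_{i-1})$, where $u_1,\dots,u_{i-1}$ are the directions already selected.

This requires $O(np)$ operations. Similar greedy steps appear in herding (Chen et al., 2010) and in sparse regression codes (Venkataramanan et al., 2014). Because only directions are compared, each selected subject has exactly the population law.

**Theorem 5.** *Let $Z$ be standard normal. Suppose $m\to\infty$, $N\to\infty$ and $L/p\to x\in(0,\infty)$. Under the greedy design, uniformly over square-integrable $\psi$,*
$$mE(\bar\psi-E\psi)^2=\{1+o(1)\}\operatorname{Var}\psi-\{1-D^\circ(x)\}\,|\operatorname{Cov}(\psi,Z)|^2,\qquad D^\circ(x)=\frac{\{1-D^*(2x)\}^2}{8x}.$$

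If $p=o(L)$, one can append artificial normal covariates so that $L/p$ tends to infinity slowly. Since $D^\circ(x)\le1/(8x)$, the greedy design then removes all the explained variance. It therefore reaches the dimension threshold of Theorem 3.

Table 1 evaluates the limiting formulas. For scale, $n=500{,}000$, $m=1000$ and $p=25{,}000$ give $p/L\approx4$.

*Table 1. Limiting fraction of the explained variance that remains in the worst-case risk, for one stratum, normal $Z$ and $a_k\equiv a$.*

| $p/L$ | 1 | 4 | 16 |
|---|---|---|---|
| Best rule-based design | 1 | 1 | 1 |
| Greedy design | 0.12 | 0.35 | 0.61 |
| Minimax design | 0.05 | 0.30 | 0.58 |

## 5 Discussion

With many covariates, the size of the cohort matters through the number of subsamples it offers. Theorems 3 and 4 give the exact value of this freedom under Conditions 1 and 2.

Some restriction on the covariates is necessary. If $Z$ encodes $p\gg m$ equally likely categories, every sample misses almost all of them, and balance is impossible. Other forms of dependence, and an unknown covariate law, are not covered here. The lower bound needs only $m,N\to\infty$, but the matching upper bound uses Condition 2.

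It is open whether a polynomial-time design can improve $D^\circ$ to $D^*$. As $x\to0$, the ratio $(1-D^\circ)/(1-D^*)$ tends to $2\sqrt2/3$. The same ratio separates the greedy and optimal values in the large-average-submatrix problem (Gamarnik and Li, 2018).

# Supplementary Materials

## S1 Preliminaries

Constants $C,c>0$ may depend on the fixed quantities and on tolerances fixed earlier in a proof. The variable $\zeta$ is standard normal, and $\|\cdot\|_{\psi_1}$ is the sub-exponential norm. We use the Bernstein and Hanson–Wright inequalities and the covering bounds in Vershynin (2018). We also use Lindeberg's bound for independent standardized variables $X_i$ with bounded third moments:
$$\Big|Eh\Big(\sum_i\alpha_iX_i\Big)-Eh(|\alpha|\zeta)\Big|\le C\|h'''\|_\infty\sum_i|\alpha_i|^3.\tag{S1}$$

The lower bounds use normal priors concentrated on ellipsoids, as in Pinsker (1980), with normal errors independent of $V$. The design's choices depend only on observed data, so they cancel from the posterior. Hence the posterior of $\theta_j$ is normal, with some variance $U_j$. If the prior gives $\mathcal P$ probability $1-o(1)$, then for bounded $\omega_j\ge0$ and fixed $M_0$,
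$$\sup_{\mathcal P}\sum_j\omega_j\,mE(\hat\theta_j-\theta_j)^2\ge E\sum_j\omega_j\min(mU_j,M_0)-o(1).\tag{S2}$$
To see this, truncate each loss at $M$. Prior mass outside $\mathcal P$ then contributes $o(1)$. By Anderson's lemma, the posterior expected loss is at least
$$E_\zeta\min(mU_j\zeta^2,M)\ge\min(mU_j,M_0)\,E\min(\zeta^2,M/M_0).$$
Letting $M\to\infty$ after $m\to\infty$ gives (S2).

## S2 Proof of Proposition 1

Fix $a'\in(0,a)$. Take independent $\theta\sim\mathcal N(0,m^{-1/2})$ and $\beta_k\sim\mathcal N(0,a'/p)$, with errors $\mathcal N(0,\sigma^2)$. This prior concentrates on $\mathcal P$.

Condition on the pilot data. We may enlarge $\rho$ until $E[\rho(V)]=1/N$, since the original sample can be recovered by thinning. The number $s$ of further subjects is then $m+o_P(m)$. Given $s$, their covariates are independent draws from a law $\nu$ whose density with respect to the law $P$ of $Z$ is at most $N$.

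For $r=2+\log N$ and any $X$, we have $\|X\|_{L^2(\nu)}\le e\|X\|_{L^r(P)}$. The Hanson–Wright inequality therefore gives, for every orthogonal projection $\Pi$ of rank $k$,
$$\big\||\Pi Z|^2-k\big\|_{L^2(\nu)}\le C\big(\sqrt{k\log N}+\log N\big).\tag{S3}$$
Thus the $k$ largest eigenvalues of $\Sigma=E_\nu ZZ^{\mathsf T}$ sum to at most $C(k+\log N)$. The $k$th is at most $C(1+k^{-1}\log N)$, so $\operatorname{tr}\Sigma^2\le C(p+\log^2N)\le Cp$.

Let $\Pi$ project onto the orthogonal complement of the pilot covariates and $E_\nu Z$. Replacing each $Z_i$ by $\Pi Z_i$ decreases the covariance matrix of the outcomes given $\theta$. The posterior precision of $\theta$ is therefore at most
$$o(m)+\mathbf 1^{\mathsf T}K^{-1}\mathbf 1,\qquad K_{il}=\sigma^21\{i=l\}+(a'/p)Z_i^{\mathsf T}\Pi Z_l\quad(i,l\le s).$$
By (S3), $K_{ii}\to\sigma^2+a'$ in $L^2$. Since $E_\nu\Pi Z=0$, the sum $\sum_{l\ne i}K_{il}$ has second moment at most $s\operatorname{tr}\Sigma^2/p^2\le Cs/p$. Hence $|K\mathbf 1-(\sigma^2+a')\mathbf 1|=o_P(\sqrt m)$. As $\|K^{-1}\|\le\sigma^{-2}$, we obtain
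$$\mathbf 1^{\mathsf T}K^{-1}\mathbf 1=m/(\sigma^2+a')+o_P(m).$$
Apply (S2) and let $a'\uparrow a$. ∎

## S3 Proof of Theorem 1

Write $(m)_r=m(m-1)\cdots(m-r+1)$.

(a) Given the cohort and the selected set, any ordered $r$-tuple of subjects comes first with probability at most $1/(m)_r$. Summing over tuples gives $q_r\le n^r/(m)_r\le(en/m)^r$.

(b) We use the following theorem of Frankston et al. (2021), in the form given by Mossel et al. (2022).

*Spread theorem.* There is a universal constant $C_*$ with the following property. Let $A$ be a random $m$-element subset of a finite set, with $m\ge2$ and $\Pr(J\subseteq A)\le R^{-|J|}$ for every $J$. Retain each element of the finite set independently with probability $C_*R^{-1}\log m\le1$. With probability at least $0.9$, the retained set contains a member of the support of $A$.

*Discretization.* Choose a finite partition of the sample space, with cell probabilities $P_a>0$, such that the average $q'$ of $q$ over product cells is within $\delta$ of $q$ in total variation. Averaging preserves the bounds $q'_r\le H^r$. Let $Q'$ be the law of the multiset of $m$ cell labels under $q'$.

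*Hitting a family.* Let $\mathcal G$ be a family of multisets with $Q'(\mathcal G)\ge\delta$. Form a ground set with $M_a=\lfloor MP_a\rfloor$ copies of label $a$. Draw labels from $Q'(\cdot\mid\mathcal G)$, then choose distinct copies uniformly, and call the resulting set $A$. Suppose $J$ contains $r_a$ copies of $a$, with $r=\sum_ar_a\in[1,m]$. For large $M$,
$$\Pr(J\subseteq A)\le\frac{(m)_rH^r}{\delta}\prod_a\frac{P_a^{r_a}}{(M_a)_{r_a}}\le\Big(\frac{2mH}{\delta M}\Big)^r .$$
The spread theorem applies with retention probability $\lambda/M$, where $\lambda=2C_*\delta^{-1}Hm\log m$. As $M\to\infty$, the retained counts converge to independent Poisson variables with means $\lambda P_a$.

A sample from $P$ of Poisson$(\lambda)$ size therefore contains a member of $\mathcal G$ with probability at least $0.9$. By Markov's inequality, a sample of size $\lceil3\lambda\rceil$ does so with probability at least $1/2$. By repetition, a sample of size $n_0=\lceil3\lambda\rceil\lceil\log_2(1/\delta)\rceil$ does so with probability at least $1-\delta$.

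*Coupling.* For every family $\mathcal G$, whatever its probability, we now have
$$Q'(\mathcal G)\le\Pr(\text{the first }n_0\text{ labels contain a member of }\mathcal G)+\delta.$$
This is the condition in the deficiency form of the marriage theorem (Strassen, 1965). It yields a coupling in which a multiset with law $Q'$ is contained in those $n_0$ labels with probability at least $1-\delta$.

Given the labels, draw the multiset from this coupling and select subjects with matching labels. If the multiset is not contained in the labels, select the first $m$ subjects. The selection uses labels only, so the density $\hat q$ of the selected values is within $2\delta$ of $q$ in total variation.

Accept this sample with probability $\min(1,q/\hat q)$. On rejection, use $m$ further subjects. The final density is at most $q+2\delta$, and $n_0+m$ subjects suffice. Replacing $\delta$ by $\delta/2$ completes the proof. ∎

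## S4 Proof of Theorem 2

Fix $\eta\in(0,1/2)$. Call coordinate $k$ *active* if $D_k\le1-\eta$. Each active coordinate has $I(D_k)\ge I(1-\eta)$, so there are $O(L)$ of them. We construct a law $Q$ for the $m\times p$ matrix of selected covariates. Its columns are independent, and inactive columns keep their original law. All estimates are uniform in $k$.

**Step 1: one active column.** Put $\tilde D=\max(D_k,\eta)$ and
$$\phi(y)=\eta+(1-\eta)\tilde D^{-1/2}\exp\{-(\tilde D^{-1}-1)y^2/2\}.$$
This function is even, lies in $[\eta,C]$, and has bounded derivatives. Gaussian integration by parts and the convexity of divergence give
$$E\phi(\zeta)=1,\qquad E\phi''(\zeta)=-(1-\eta)(1-\tilde D),\qquad E[\phi(\zeta)\log\phi(\zeta)]\le(1-\eta)I(D_k).$$

Let $X_1,\dots,X_m$ be independent copies of $Z_k$. For $J\subseteq[m]$, set $\xi_J=m^{-1/2}\sum_{i\in J}X_i$, and let $F=\phi(\xi_{[m]})$. Then $E[F\mid X_J]=\Phi_J(\xi_J)$, where $\Phi_J(y)=E\phi(y+\xi_{J^c})$.

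Since $\phi'$ is odd, (S1) gives $|\Phi_J'(0)|\le Cm^{-1/2}$. Hence $|\Phi_J(y)-\Phi_J(0)|\le C(m^{-1}+y^2)$, and
$$\big\|E[F\mid X_J]-EF\big\|_{\psi_1}\le C|J|/m.\tag{S4}$$

Tilting by $F$ would slightly change the law of each subject, and these changes would accumulate over columns. We remove them by setting
$$\gamma(X_i)=E[F\mid X_i]-EF,\qquad R=EF-1+\sum_i\gamma(X_i),\qquad F^\circ=F-R .$$
Then $E[F^\circ\mid X_i]=1$. By (S1), (S4) and Bernstein's inequality, $\|R\|_4=O(m^{-1/2})$ and $\Pr(|R|>\eta/4)\le Ce^{-cm}$. The same bounds hold for $R'=R-\gamma(X_1)$.

Give the column the density $q^{(k)}$ proportional to $F^\circ1\{|R|\le\eta/2\}$. Then
$$0\le q^{(k)}\le C,\qquad\|q^{(k)}-F^\circ\|_2\le Ce^{-cm},\qquad E[q^{(k)}\log q^{(k)}]\le(1-\eta)I(D_k)+o(1).\tag{S5}$$
The last bound follows from $\|q^{(k)}-F\|_2\to0$ and from (S1) applied to $\phi\log\phi$.

The one-subject marginal satisfies, everywhere,
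$$q^{(k)}_1\le1+Ce^{-cm}.\tag{S6}$$
Indeed, on $\{|R'|\le\eta/4\}$ we have $F^\circ1\{|R|\le\eta/2\}\le F^\circ1\{|\gamma(X_1)|\le3\eta/4\}$, because $F\ge\eta$. The complementary event is independent of $X_1$. Since $|F^\circ|\le C+|R'|$, it contributes at most $Ce^{-cm}$ to either conditional expectation.

Finally, $E[F^\circ\mid X_1,X_2]=1+h_k(X_1,X_2)$, where $h_k$ is the doubly centered part of $\Phi_{\{1,2\}}\{(X_1+X_2)/\sqrt m\}$. A second-order Taylor expansion and (S1) give
$$\big\|h_k(X_1,X_2)+m^{-1}(1-\eta)(1-\tilde D)X_1X_2\big\|_2\le Cm^{-3/2}.\tag{S7}$$

**Step 2: the risk under $Q$.** Let $E\psi=0$ and $E\psi^2=1$. Put $\chi(Z)=E[\psi\mid Z]$ and $\beta_k=E[\psi Z_k]$, so that $\sum_k\beta_k^2\le1$. Selection will use $Z$ only. Given their covariates, the selected subjects are therefore independent and have their original conditional laws.

Since $L=O(m^{3/2})$, (S6) shows that the one-subject density of $Q$ is at most $1+o(m^{-2})$. Hence $E_Q\psi_1^2\le1+o(1)$ and $E_Q\bar\psi=o(m^{-1})$.

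Regard the two-subject density of $Q$ as an operator on $L^2(P)$. By (S5), its distance in operator norm from $\bigotimes_k(1+h_k)$ is at most $(1+Ce^{-cm})^{O(L)}-1=o(m^{-2})$. Here $h_k=0$ for inactive $k$.

The tensor product preserves the Hoeffding decomposition in the coordinates of $Z$. On the component indexed by a set $B$, it acts as $\bigotimes_{k\in B}h_k$ and has norm at most $(C/m)^{|B|}$. Components with $|B|\ge2$ thus contribute $O(m^{-2})$ to $E_Q[\chi(Z_1)\chi(Z_2)]$, and (S7) handles $|B|=1$. Consequently
$$mE_Q\bar\psi^2=E_Q\psi_1^2+(m-1)E_Q[\chi(Z_1)\chi(Z_2)]\le1-\sum_k(1-D_k)\beta_k^2+2\eta+o(1).\tag{S8}$$

**Step 3: the marginal densities of $Q$.** Let $q_J=\prod_kq_J^{(k)}$ be the density of the rows in $J$, and put $H=N^{1-\eta/4}$. We show that
$$\mathcal T=\{q_J\le H^{|J|}\text{ for all }J\}$$
has $Q$-probability tending to one. Write $r=|J|\ge1$ and $\alpha=r/m$, so that $\alpha L=r\log N$. For $s>0$, Markov's inequality gives
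$$Q(q_J>H^r)\le H^{-sr}\prod_kE\big[(q_J^{(k)})^{1+s}\big].\tag{S9}$$

First suppose $\alpha\le\alpha_0$, a small constant, and take $s=\log(e/\alpha)$. By (S4), $F_J^\circ=E[F^\circ\mid X_J]$ has mean one and $\|F^\circ_J-1\|_{\psi_1}\le C\alpha$. Using $y_+\le e^{y-1}$, (S5) and $s\le\log(em)$, we get
$$E\big[(q_J^{(k)})^{1+s}\big]\le Ee^{(1+s)(F_J^\circ-1)}+(1+s)C^{1+s}e^{-cm}\le e^{Cs^2\alpha^2}.$$
The product in (S9) is at most $N^{Cs\alpha\cdot sr}$, which is at most $H^{sr/2}$ if $\alpha_0$ is small. There are at most $e^{sr}$ sets of size $r$. The total probability for these sets is at most $\sum_{r\ge1}(e/\sqrt H)^r\to0$.

Now suppose $\alpha>\alpha_0$. For $y\in[0,C]$ and $s\le1$, we have $y^{1+s}\le y+sy\log y+Cs^2$. By exchangeability and Han's (1978) inequality for relative entropy,
$$E[q_J^{(k)}\log q_J^{(k)}]\le\alpha E[q^{(k)}\log q^{(k)}].$$
By (S5), the product in (S9) is at most $\exp[s\alpha\{1-\eta+o(1)\}L+Cs^2L]$. For a small fixed $s$, (S9) is therefore at most $e^{-cL}$. There are at most $2^m=e^{o(L)}$ sets, so $Q(\mathcal T)\to1$.

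**Step 4: selection.** The law $Q(\cdot\mid\mathcal T)$ is symmetric, and its $r$-subject densities are at most $(2H)^r$. Condition 2 gives $N^{\eta/4}/\log m\to\infty$. Theorem 1(b) thus provides a design with density
$$\tilde q\le\{1+o(1)\}q+\eta,$$
where $q$ is the density of $Q$. Under this design, (S8) holds with $3\eta$ in place of $2\eta$. Also $\|\tilde q-q\|_1\le2\eta+o(1)$. The Cauchy–Schwarz inequality then bounds $m(E\bar\psi)^2$ by an absolute constant times $\eta+o(1)$. Letting $\eta\to0$ sufficiently slowly proves the theorem. ∎

## S5 Proofs of Theorems 3 and 4

We first bound the imbalance of all subsamples and all weightings at once.

**Lemma S1.** *Consider at most $n$ independent covariate vectors from one stratum, with $m,N\to\infty$. Fix $A,C_0,f_0>0$. Let $\omega_j\ge0$ be bounded, $0\le t_{jk}\le A/L$, and $\sum_kt_{jk}\le1$. For a set $S$ of subjects and $\alpha\in\mathbb R^S$, put*
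$$X_j(\alpha)=\sum_kt_{jk}\Big(\sum_{i\in S}\alpha_iZ_{ik}\Big)^2,\qquad T_k=\sum_j\omega_jt_{jk},$$
$$\Gamma(x)=\inf\Big\{\sum_kT_kD_k:\ \sum_kI(D_k)\le x\Big\}.$$
*With probability tending to one, the following hold for all $S$ with $f_0m\le|S|\le m$.*

*(i) $X_j(\alpha)\le C|\alpha|^2$ for all $j$ and $\alpha$, where $C$ does not depend on $C_0$.*

*(ii) $\sum_j\omega_jX_j(\alpha_j)\ge\Gamma(|S|L/m)-o(1)$ for all $\alpha_1,\dots,\alpha_d$ with $|\alpha_j|\le C_0$ and $\mathbf 1^{\mathsf T}\alpha_j=\sqrt{|S|}$.*

*Proof.* (i) For a unit vector $\alpha$, the sums $\sum_i\alpha_iZ_{ik}$ are independent over $k$ and uniformly sub-Gaussian. Thus $Ee^{\lambda X_j(\alpha)}\le e^{C\lambda}$ for $\lambda=cL/A$, and $\Pr\{X_j(\alpha)>C'\}\le e^{-3L}$ for a large constant $C'$. Take a union bound over the at most $e^{L+m}$ sets $S$ and over $1/2$-nets of size at most $5^m$.

(ii) We may assume that $T\neq0$. Fix a small $\delta>0$ and a size $s=|S|$, and put $x=sL/m$. Let $D_k(\lambda)=(1+\lambda T_k)^{-1}$. Choose $\lambda$ as the smaller of $L/\delta$ and the root of $\sum_kI\{D_k(\lambda)\}=x$.

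Since $I\{D_k(\lambda)\}\le\lambda T_k/2$, we have $\lambda\ge cL$. The numbers $\kappa_k=\lambda T_k$ are bounded and sum to $O(L)$. Moreover,
$$\Lambda:=\frac1\lambda\Big\{\sum_k\log(1+\kappa_k)-2x\Big\}=\sum_kT_kD_k(\lambda)+\frac2\lambda\Big[\sum_kI\{D_k(\lambda)\}-x\Big]\ge\Gamma(x)-2\delta .$$

Fix $S$ and an admissible $\alpha$. The entries with $|\alpha_i|>m^{-1/4}$ have absolute sum at most $C_0^2m^{1/4}$. By the Cauchy–Schwarz inequality, the remaining entries have squared norm $\tau^2\ge1-o(1)$. Condition on the subjects with large entries and apply (S1) to the others. Since $Ee^{-\kappa(y+\tau\zeta)^2/2}\le(1+\kappa\tau^2)^{-1/2}$ for every $y$,
$$E\exp\Big\{-\frac{\kappa_k}2\Big(\sum_i\alpha_iZ_{ik}\Big)^2\Big\}\le(1+\kappa_k\tau^2)^{-1/2}+C\kappa_k^{3/2}m^{-1/4}\le(1+\kappa_k)^{-1/2}e^{o(1)\kappa_k}.$$
By convexity of the exponential, the same bound holds when the square is replaced by its average over $\alpha_1,\dots,\alpha_d$ with weights $\omega_jt_{jk}/T_k$. Independence over $k$ and Markov's inequality give
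$$\Pr\Big\{\sum_j\omega_jX_j(\alpha_j)\le\Lambda-\delta\Big\}\le\exp\{-x-\lambda\delta/2+o(L)\}.$$

There are at most $e^{x+m}$ sets of size $s$. For each, the admissible $d$-tuples have a $\delta$-net of size $e^{O(m)}$ consisting of admissible tuples. As $m=o(L)$, the union bound over sizes, sets and nets tends to zero. By (i), passing from the net to all admissible tuples costs $O(\delta)$. Finally, let $\delta\to0$ slowly. ∎

**Upper bound in Theorem 4.** The value $v^*$ is bounded, so a nearly optimal $(f,D)$ has all $f_g$ bounded away from zero. Except on an event of probability $O(e^{-cn})$, every stratum has at least $\pi_gn/2$ members. On the exceptional event, report zero.

Otherwise, apply Theorem 2 to the first $\lfloor\pi_gn/2\rfloor$ members of stratum $g$, with sample size $\lfloor f_gm\rfloor$. The entropy budget there is $\{1+o(1)\}f_gL$. By (2), the stratum mean $\bar Y_{jg}$ satisfies
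$$f_gm\,E(\bar Y_{jg}-\mu_{jg})^2\le\sigma_{jg}^2+\sum_kD_{gk}\beta_{jgk}^2+o(1)\le\sigma_{jg}^2+\max_ka_{jgk}D_{gk}+o(1).$$
Given the labels, the strata are independent and the biases are $o(m^{-1/2})$. Hence $\hat\theta_j=\sum_g\pi_g\bar Y_{jg}$ has $mE(\hat\theta_j-\theta_j)^2\le v_j(f,D)+o(1)$, uniformly over $\mathcal P$.

**Lower bound in Theorem 4.**

*Step 1: a least favorable prior.* In the variables $x_g=1/f_g$ and $y_{gk}=D_{gk}/f_g$, feasibility reads
$$\sum_g1/x_g\le1,\qquad0<y_{gk}\le x_g,\qquad x_g\sum_kI(y_{gk}/x_g)\le L .$$
This set is convex. The objective is the maximum of finitely many linear functions, indexed by $j$ and by one coordinate for each stratum. By the separating hyperplane theorem, some mixture of these functions is at least $v^*$ on the whole set.

Thus there are $\omega_j\ge0$ with $\sum_j\omega_jb_j=1$, and $t_{jgk}\ge0$ with $\sum_kt_{jgk}/a_{jgk}=1$, such that
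$$\sum_g\frac{\pi_g^2}{f_g}\sum_j\omega_j\Big(\sigma_{jg}^2+\sum_kt_{jgk}D_{gk}\Big)\ge v^*\quad\text{for all feasible }(f,D).\tag{S10}$$

*Step 2: trimming.* Fix a small $f_0>0$, then $\eta\in(0,1)$, and put $A=dI(\eta)/(\eta f_0)$. Define
$$\tilde t_{jgk}=(1-\eta)\,t_{jgk}\,1\{a_{jgk}\ge\eta,\ t_{jgk}\le A/L\}.$$
Let $(f,D)$ be feasible with all $f_g\ge f_0$. In each stratum, at most $dL/A$ coordinates have $t_{jgk}>A/L$ for some $j$. Set $D'_{gk}=\eta$ for those coordinates and $D'_{gk}=D_{gk}+\eta(1-D_{gk})$ for the others. By convexity,
$$\sum_kI(D'_{gk})\le(1-\eta)f_gL+\eta f_0L\le f_gL,$$
so $(f,D')$ is feasible. Also $\sum_kt_{jgk}D'_{gk}\le\sum_k\tilde t_{jgk}D_{gk}+3\eta$. Hence, for such $(f,D)$, inequality (S10) holds with $\tilde t$ in place of $t$ and $v^*-C_1\eta/f_0$ in place of $v^*$. The constant $C_1$ does not depend on $\eta$.

Take independent $\mu_{jg}\sim\mathcal N(0,m^{-1/2})$ and $\beta_{jgk}\sim\mathcal N(0,\tilde t_{jgk})$, with independent errors $\mathcal N(0,\sigma_{jg}^2)$. The sum $\sum_k\beta_{jgk}^2/a_{jgk}$ has mean at most $1-\eta$ and variance at most $2A/(\eta L)$. The prior therefore concentrates on $\mathcal P$.

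*Step 3: posterior variances.* Let $f_gm$ be the realized number of subjects measured in stratum $g$. Define $X_{jg}$ and $\Gamma_g$ as in Lemma S1, using $\tilde t$. By the Gauss–Markov theorem,
$$U_j=\sum_g\frac{\pi_g^2}{\sqrt m+f_gm/B_{jg}},\qquad B_{jg}=\min_{\mathbf 1^{\mathsf T}\alpha=\sqrt{f_gm}}\big\{\sigma_{jg}^2|\alpha|^2+X_{jg}(\alpha)\big\}\ge\sigma_{jg}^2 .$$
The term $f_gm/B_{jg}$ is read as zero if $f_g=0$. If some $f_g<f_0$, then $mU_j\ge b_jv^*$ for all $j$ and large $m$, provided $f_0$ was chosen small enough.

Otherwise, work on the event of Lemma S1 in every stratum. Comparing with constant weights and using (i) shows that $B_{jg}$ is bounded. The minimizing $\alpha$ therefore has $1\le|\alpha|\le C_0$ for some constant $C_0$, and $mU_j$ is bounded. By (ii) and Step 2,
$$\sum_j\omega_j\,mU_j\ge\sum_g\frac{\pi_g^2}{f_g}\Big\{\sum_j\omega_j\sigma_{jg}^2+\Gamma_g(f_gL)\Big\}-o(1)\ge v^*-C_1\eta/f_0-o(1).$$
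In both cases the lower bound survives truncation of $mU_j$ at a large constant $M_0$. Apply (S2), use $\sum_j\omega_jb_j=1$, and let $\eta\to0$. ∎

**Proof of Theorem 3.** Take $d=1$ and $b_1=1$ in Theorem 4. The least entropy needed for $\max_ka_{gk}D_{gk}\le\Delta$ is attained at $D_{gk}=\min(1,\Delta/a_{gk})$. This gives (3).

Under (4), $\sum_kI(\min\{1,\epsilon/a_{gk}\})=o(L)$ for every $\epsilon>0$. Thus $\Delta_g(f_gL)\to0$ at the Neyman shares $f_g\propto\pi_g\sigma_g$, and the bound is attained.

If (4) fails, then for some $g$ and $\epsilon$ at least $cL$ of the $a_{gk}$ exceed $\epsilon$ along a subsequence. There $I(\min\{1,\Delta_g(L)/\epsilon\})\le1/c$, so $\Delta_g(f_gL)\ge\Delta_g(L)$ is bounded away from zero. The risk (3) then exceeds the bound by a positive constant. ∎

## S6 Proof of Theorem 5

**Step 1: the imbalance.** Put $S_i=u_1+\dots+u_i$. For $i\ge2$, rotation invariance gives
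$$u_i=-M_ie_i+(1-M_i^2)^{1/2}w_i,\qquad e_i=S_{i-1}/|S_{i-1}|.$$
Here $M_i$ is independent of the past, and $w_i$ is conditionally uniform among unit vectors orthogonal to $e_i$. The variable $M_i$ is the maximum of $\lfloor N\rfloor$ independent copies of one coordinate of a uniform unit vector.

Let $\kappa=\sqrt{2x}$. Since $\log N=o(p)$, the law of large numbers for normal maxima gives $\sqrt mM_i\to\kappa$ in probability. The spherical cap bound $e^{-pt^2/2}$ supplies uniform integrability, so the convergence holds in $L^2$.

The variables $r_i=|S_i|^2/m$ satisfy
$$r_i=r_{i-1}+m^{-1}\big(1-2\sqrt mM_i\sqrt{r_{i-1}}\big),\qquad Er_i\le1 .$$
Let $r(t)$ solve $r'=1-2\kappa\sqrt r$ with $r(0)=0$, and put $\epsilon_i=r_i-r(i/m)$. Then
$$\epsilon_i-\epsilon_{i-1}=-\frac{2\kappa}m\Big[\sqrt{r_{i-1}}-\sqrt{r\{(i-1)/m\}}\Big]+o(m^{-1})$$
in $L^2$, uniformly in $i$. The bracket has the sign of $\epsilon_{i-1}$ and is bounded in $L^2$. Hence $E\epsilon_i^2\le E\epsilon_{i-1}^2+o(m^{-1})(1+E\epsilon_{i-1}^2)$, and so $Er_m\to r(1)$.

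The substitution $y=2\kappa\sqrt r$ integrates the differential equation to $I(1-y)=\kappa^2t$. Therefore $r(1)=D^\circ(x)$.

**Step 2: pairwise inner products.** Put $X=\sum_{i\ne l}(u_i^{\mathsf T}u_l)^2$. The Gram matrix of the $u_i$ has norm at most $1+\sqrt X$. The representation of $u_i$ and the bound $EM_i^2=O(m^{-1})$ give
$$E\sum_{l<i}(u_i^{\mathsf T}u_l)^2\le\frac Cm\big(1+\sqrt{EX}\big)+\frac m{p-1}.$$
Summing over $i$ yields $EX=O(1+m^2/p)=o(m)$.

**Step 3: a general function.** Let $E\psi=0$ and $E\psi^2=1$. Expand $\chi(u)=E[\psi\mid u]$ in spherical harmonics $\chi_k$, $k\ge1$. The joint law of the selected directions is rotation invariant, and selection depends only on directions. The Funk–Hecke formula gives
$$mE\bar\psi^2=1+\frac1m\sum_{i\ne l}\sum_{k\ge1}\|\chi_k\|_2^2\,EG_k(u_i^{\mathsf T}u_l),$$
where $G_k$ is the Gegenbauer polynomial normalized by $G_k(1)=1$.

By Laplace's formula (Atkinson and Han, 2012), $G_k(t)=E(t+\mathrm i\sqrt{1-t^2}\,w)^k$, where $w$ is a coordinate of a uniform unit vector in $\mathbb R^{p-1}$. Thus $G_1(t)=t$, and $|G_k(t)|\le t^2+1/(p-1)$ for $k\ge2$. By Step 2, the terms with $k\ge2$ contribute at most $EX/m+m/(p-1)=o(1)$ in absolute value.

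The term with $k=1$ equals $\|\chi_1\|_2^2(Er_m-1)$, and $\|\chi_1\|_2=|\sqrt p\,E[u\psi]|$. Since $|Z|$ and $u$ are independent,
$$\big|\sqrt p\,E[u\psi]-E[Z\psi]\big|\le\big\||Z|/\sqrt p-1\big\|_2\to0 .$$
Step 1 now completes the proof. ∎
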